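# WEIGHT FUNCTIONS WHICH MINIMIZE THE NUMBER OF BAYES ESTIMATES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In [13] Wald studied the estimation of a point θ of a compact parameter space Ω, the loss caused by the estimate $a$ being a continuous weight function $W(\theta,a)$. His Assumption 4 requires that, for every a priori distribution and every sample point, the a posteriori expected loss be least at essentially one point. From this he deduced that a nonrandomized minimax estimate exists, that its risk function is unique, and that it is admissible. As evidence that the assumption is mild he gave a class of quadratic weight functions on an interval.

The assumption is, however, also a condition on the shape of Ω. On a circle it fails for every weight function which penalizes every error. This raises the following question. *If we are free to choose the weight function, how few Bayes estimates can be guaranteed for all a priori distributions at once?* We shall denote the answer by $m(\Omega)$. It depends only on the topology of Ω.

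One would expect $m(\Omega)$ to grow with the complexity of Ω. On a torus of dimension $n$, an invariant weight function makes every point a Bayes estimate for the uniform distribution. A weight function which is a sum over the $n$ angles has $2^n$ or more Bayes estimates for some distribution. General position arguments give a bound which increases with $n$. It turns out that the expected growth is real, but that it occurs only on spaces which cannot be triangulated.

Our results are these: (1) on every polyhedron, whatever its dimension, the square of a suitable metric has at most **two** Bayes estimates for every distribution, so that $m(\Omega)=2$ for every polyhedron which is not contractible; (2) on a closed smooth manifold the same bound is attained by an explicit smooth weight function which is asymptotic to the squared error for small errors; (3) for an arbitrary compact parameter space of dimension $n$ we have $m(\Omega)\le n+2$; (4) for every $n$ there is a space of dimension $n$ with $m(\Omega)=n+2$. In Section 6 we show what survives of Wald's conclusions on a connected polyhedron which is not contractible. For the weight functions in (1) and (2), randomization between two values always suffices. On the other hand, every weight function has an inadmissible minimax estimate in some experiment.

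Two matters are left open. We give no criterion for deciding between the values 1 and 2 on a contractible polyhedron, and we do not know whether $m(\Omega)$ is bounded on locally contractible spaces. Related work is discussed in Section 7.

## 2. Assumptions concerning Ω and the weight function. Multiplicity

Two assumptions are in force in all that follows.

ASSUMPTION 1. *Ω is a nonempty compact subset of a Cartesian space $R^k$.*

ASSUMPTION 2. *$W$ is continuous on $\Omega\times\Omega$, $W(\theta,\theta)=0$, and $W(\theta,a)>0$ for $a\ne\theta$.*

The last condition is added to those of [13] in order to exclude such trivial choices as $W\equiv0$. Under it no two points are interchangeable in Wald's sense.

A *distribution* is a probability measure on Ω. The distributions form a compact metrizable space under weak convergence. We write $[\theta]$ for the unit mass at θ and put
$$W(\mu,a)=\int W(\theta,a)\,d\mu(\theta).$$
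The points $a$ which minimize $W(\mu,a)$ are the *Bayes estimates* for μ, and their set is denoted by $\omega_\mu$. Wald's set $\omega_f(E)$ is $\omega_\mu$ for the a posteriori distribution μ, whenever the latter is defined.

The *multiplicity* $m(W)$ is the supremum over μ of the number of points of $\omega_\mu$, and $m(\Omega)$ is the least value of $m(W)$. Dimension means covering dimension. A *polyhedron* is a space homeomorphic to a finite simplicial complex. Compact smooth manifolds and compact semialgebraic sets are polyhedra.

LEMMA 2.1. *The sets $\omega_\mu$ are nonempty, and the set of pairs $(\mu,a)$ with $a\in\omega_\mu$ is closed. For each $\rho>0$ there is an $\eta>0$ such that, if $W(\mu,\theta)<\eta$, every point of $\omega_\mu$ is at distance less than ρ from θ.*

PROOF: The first sentence follows from compactness and the joint continuity of $W(\mu,a)$. If the second were false, a passage to the limit would give $W(\mu,\theta)=0$ and a point $a\ne\theta$ in $\omega_\mu$. But $W(\mu,\theta)=0$ forces $\mu=[\theta]$, whose only Bayes estimate is θ.

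LEMMA 2.2. *If $m(\Omega)=1$, then Ω is contractible.*

PROOF: By Lemma 2.1 the unique Bayes estimate is continuous in μ. The Bayes estimate for $(1-t)[\theta]+t[\theta_0]$ therefore defines a contraction to $\theta_0$.

This kind of argument is well known; compare [6] and [9].

## 3. Weight functions of multiplicity two

Both constructions of this section single out a point $o$ near which the estimate is placed whenever the distribution is not concentrated.

THEOREM 3.1. *Every polyhedron has a metric $d$, inducing its topology, for which $m(d^2)\le2$.*

PROOF: We may assume that Ω has more than one point. Let $K$ be the barycentric subdivision of a triangulation of Ω. It is a flag complex, that is, any vertices joined pairwise by edges span a simplex. Fix a vertex $o$. Let $L$ consist of the simplices not containing $o$, and let $\Lambda\subset L$ be the link of $o$. Then $L$ is a flag complex, and a simplex of $L$ whose vertices lie in Λ belongs to Λ.

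Let $O$ be the set of nonnegative vectors, indexed by the vertices of $L$, whose support is empty or a simplex of $L$. Give this union of orthants the metric $d$ of shortest paths, and let $Y$ be its set of unit vectors. Then $O$ is the Euclidean cone over $Y$:
$$d(ry,r'y')^2=r^2+r'^2-2rr'\cos\alpha(y,y'),\tag{3.1}$$
where α is the path distance in $Y$, truncated at π. Since $L$ is flag, $O$ is a CAT(0) space by the theorems of Gromov and Berestovskii ([4], II.5.18 and II.3.14). Thus geodesics are unique, balls are convex, and the midpoint $z$ of $a$ and $b$ satisfies
$$d(\theta,z)^2\le\tfrac12d(\theta,a)^2+\tfrac12d(\theta,b)^2-\tfrac14d(a,b)^2.\tag{3.2}$$

Replacing by zero the coordinates which do not belong to vertices of Λ retracts $O$ onto the cone over Λ without increasing lengths. That cone is therefore convex, and so is its intersection $C$ with the closed unit ball. The space $Y\cup C$ is a copy of $L$ with a cone attached along Λ, and so is homeomorphic to $K$. We identify Ω with $Y\cup C$ and restrict $d$ to it.

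Let μ be a distribution and put $F(a)=\int d(\theta,a)^2d\mu(\theta)$ for $a\in O$. By (3.2), $F$ has at most one minimum point on any convex set. In particular $C$ contains at most one Bayes estimate. By (3.1) there is a continuous function $G$ on $Y$ such that
$$F(ry)=F(0)+r^2-2rG(y).$$
Let γ be the maximum of $G$, and suppose that $a\in Y$ is a Bayes estimate. Comparison with the other points of $Y$ gives $G(a)=\gamma$. Comparison with $0\in C$ gives $\gamma\ge\frac12$. For all $r\ge0$ and $y\in Y$,
$$F(ry)\ge F(0)-\gamma^2=F(\gamma a).$$
Hence $\gamma a$ is the unique minimum point of $F$ on $O$, and this determines $a$. So $Y$ also contains at most one Bayes estimate, which completes the proof.

COROLLARY 3.1. *If Ω is a polyhedron which is not contractible, for example a closed smooth manifold of positive dimension, then $m(\Omega)=2$.*

THEOREM 3.2. *Let Ω be a compact $C^\infty$ submanifold of $R^k$ without boundary, and let $o$ be any point of Ω. For all sufficiently small $\epsilon>0$ the weight function*
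$$W(\theta,a)=\frac{|a-o|^2+\epsilon^2}{|\theta-o|^2+\epsilon^2}\,|\theta-a|^2\tag{3.3}$$
*has multiplicity at most two.*

PROOF: Take $o=0$. The function $W(\mu,a)$ is a positive multiple of $u(a)v(a)$, where
$$u(a)=|a|^2+\epsilon^2,\qquad v(a)=|a-q|^2+s^2.$$
Here $q$ and $s^2$ are the mean and total variance of the distribution proportional to $d\mu/u$. The restrictions placed on ε below do not depend on $q$ or $s$. Let $c$ be the minimum of $uv$ on Ω. If $c=0$, the only minimum point is $q$. Suppose then that $c>0$.

Let $a$ be a minimum point, and write $u,v$ for the values at $a$. Since $c\le\epsilon^2v(0)$ and $\sqrt{v(0)}\le|a|+\sqrt v$, we have
$$\sqrt{uv}\le\epsilon(\sqrt u+\sqrt v).\tag{3.4}$$
Put $t_a=u/(u+v)$ and $z=t_aq$. Completing the square gives, for $b\in\Omega$,
$$\frac{u(b)}u+\frac{v(b)}v-2=\Big(\frac1u+\frac1v\Big)\big(|b-z|^2-|a-z|^2\big).\tag{3.5}$$
The left side is nonnegative, because the product of the two ratios is at least 1. Thus $a$ is a point of Ω nearest to $z$. By (3.4),
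$$|a-z|=\frac{|va+u(a-q)|}{u+v}\le\frac{\sqrt{uv}\,(\sqrt u+\sqrt v)}{u+v}\le2\epsilon.$$
There is a constant κ such that $|\langle w,b-a\rangle|\le\kappa|w||b-a|^2$ for all $a,b\in\Omega$ and all $w$ normal to Ω at $a$. As $z-a$ is normal, we obtain for $8\kappa\epsilon\le1$
$$|b-z|^2-|a-z|^2\ge\tfrac12|b-a|^2.\tag{3.6}$$

Now let $a,b$ be distinct minimum points, named so that $v(a)\le v(b)$. The left side of (3.5) equals $(v(a)-v(b))^2/(v(a)v(b))$. Since $\sqrt v$ has Lipschitz constant 1, this is at most $4|a-b|^2/v(a)$. From (3.5) and (3.6) it follows that $v(a)\le8u(a)$. Hence at most one minimum point has $v>8u$. In the same way, at most one has $u>8v$.

Suppose that there are three minimum points. At one of them $\frac18\le u/v\le8$. By (3.4) the smaller of $\sqrt u,\sqrt v$ is at most $2\epsilon$, so this point yields
$$|q|\le\sqrt u+\sqrt v<8\epsilon,\qquad\sqrt c\ge u/\sqrt8\ge\epsilon^2/3.\tag{3.7}$$
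On a fixed ball about $o$, each point has a unique nearest point in Ω, and the squared distance $D$ to Ω is smooth, with fourth directional derivatives bounded by a constant $M$. For small ε the segment from $0$ to $q$ lies in this ball. Distinct minimum points therefore have distinct values $t_a$. For $0<t<1$ put
$$h(t)=\min_\Omega\{(1-t)u+tv\}-2\sqrt{ct(1-t)}.$$
Then $h\ge0$, by the inequality of the arithmetic and geometric means, and $h(t_a)=0$ for each minimum point $a$. The first term of $h$ is $D(tq)$ plus a quadratic polynomial in $t$. So $h$ is smooth and has three double zeros, and by Rolle's theorem $h^{(4)}$ vanishes somewhere.

On the other hand, with $x=t-\frac12$ we have $\sqrt{t(1-t)}=\frac12-x^2-x^4-\cdots$, where all further terms are even powers with negative coefficients. The fourth derivative of this function is thus at most $-24$. By (3.7),
$$h^{(4)}\ge16\epsilon^2-M(8\epsilon)^4>0$$
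for small ε. This contradiction establishes Theorem 3.2.

The ratio of (3.3) to $|\theta-a|^2$ tends to 1 uniformly as $|\theta-a|\to0$. By Nash's isometric embedding theorem, the behavior of the loss for small errors can therefore be that of any prescribed Riemannian metric, such as the Fisher information. For large errors (3.3) strongly favors the neighborhood of $o$. It shows what is possible, and is not proposed for practical use.

## 4. An upper bound for an arbitrary parameter space

In this section Ω has dimension at most $n$. The weight function will be obtained as a limit of decision problems with finitely many decisions.

A *system* is a finite nonempty indexed family $A$ of continuous functions on Ω. Distances between functions are uniform distances. We write $f(\mu)=\int f\,d\mu$ and $v_A(\mu)=\min_{f\in A}f(\mu)$, and we let $T_A(\mu)$ be the set of members attaining this minimum. In these symbols θ may stand for $[\theta]$.

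The *cell* of $f$ is the set of points θ with $f\in T_A(\theta)$. Two members, not necessarily distinct, are *adjacent* if their cells meet. The system is *regular* if every $T_A(\mu)$ has at most $n+2$ members and each $f\in A$ has a point $\theta_f$ with $T_A(\theta_f)=\{f\}$.

Call $f$ *γ-minimal* at μ if $f(\mu)\le v_A(\mu)+\gamma$. Given a regular system $A$ and $\delta>0$, compactness shows that the following holds for all sufficiently small $\gamma>0$:

(4.1) At most $n+2$ members are γ-minimal at any one distribution. Members which are γ-minimal at the same point are adjacent. A point at which $f$ is γ-minimal lies within δ of the cell of $f$.

LEMMA 4.1. *Let $f,g$ be adjacent members of a regular system $A$, possibly equal, and let $\delta>0$. There is a regular system $B$, consisting of one function $h'$ for each $h\in A$ and possibly some new functions, with these properties.*

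*(a) Each $h'$ is within δ of $h$, and each new function is within δ of $(f+g)/2$.*

*(b) If $h_1',h_2'$ are adjacent, so are $h_1,h_2$. If $h'$ is adjacent to a new function, then $h$ is adjacent to both $f$ and $g$. The cell of $h'$ lies within δ of the cell of $h$.*

*(c) The new cells have diameter less than δ. If $f\ne g$, then $f'$ and $g'$ are not adjacent. If $f=g$, the cell of $f'$ has diameter less than δ.*

PROOF: Let $\eta>0$ be small. The map $\theta\mapsto((h(\theta))_{h\in A},\theta)$ into $R^A\times R^k$ can be approximated within η by a continuous map $P$ into a rectilinear polyhedron $K$ of dimension at most $n$. For this one uses a partition of unity on a fine open cover in which no point lies in more than $n+1$ sets ([11], Chapter V).

For nonempty $\tau\subset A$, let $H_\tau$ be the subspace on which the coordinates indexed by τ are equal. After an arbitrarily small translation of $K$ and $P$,
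$$\dim(K\cap H_\tau)\le n+1-|\tau|\tag{4.2}$$
for every τ, a negative bound meaning that the intersection is empty. Triangulate $K$ by simplices of diameter less than η, in such a way that no difference of two coordinates takes both signs on a simplex.

Let $h'$ be the $h$-coordinate of $P$. For small η these functions form a regular system $A'$. For each vertex $w$ of $K$, let $t_w(\theta)$ be the corresponding barycentric coordinate of $P(\theta)$, and put
$$\varphi_w=\max\{0,1-(n+1)t_w\},\qquad b_w=\tfrac12(f'+g')+\eta(\varphi_w-\epsilon),$$
where $0<\epsilon<1$. At every point some $\varphi_w$ vanishes. The set where $t_w>0$ has diameter at most $4\eta$. Moreover,
$$b_w(\mu)\le v_{A'}(\mu)\quad\text{implies}\quad\varphi_w(\mu)\le\epsilon.\tag{4.3}$$

We claim that, for small ε, if $r\ge1$ distinct vertices satisfy $\varphi_w(\mu)\le\epsilon$, then
$$r+|T_{A'}(\mu)|\le n+2.\tag{4.4}$$
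By compactness it is enough to prove this for $\epsilon=0$. In that case the $r$ functions $t_w$ are all positive on the support of μ, so the $r$ vertices span a simplex. Let $\tau=T_{A'}(\mu)$ and $h_1,h_2\in\tau$. If the $h_1$-coordinate of one of these vertices $w$ were less than its $h_2$-coordinate, we should have $h_1'<h_2'$ wherever $t_w>0$. This would give $h_1'(\mu)<h_2'(\mu)$, which is false. The simplex therefore lies in $H_\tau$, and (4.2) gives (4.4).

Fix such an ε. By (4.3) and (4.4), a system consisting of $A'$ and any of the $b_w$ has at most $n+2$ minimal members at each μ. If $f\ne g$, adjoin all the $b_w$ to $A'$. If $f=g$, adjoin those with $t_w(\theta_f)=0$.

Each $h'$ is still the only minimal member at $\theta_h$. When $h=f=g$ this holds because $\varphi_w(\theta_f)=1$ for the functions adjoined. Otherwise it holds for small η because $(f+g)/2>h$ at $\theta_h$. Now remove, one at a time, new functions which are at no point the only minimal member. This changes neither the pointwise minimum nor the remaining cells, and it leaves a regular system $B$.

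For small η property (a) is clear. If $h'$ is minimal in $B$ at θ, then $h$ is $2\eta$-minimal in $A$ at θ. If a new function is minimal at θ, then both $f$ and $g$ are $8\eta$-minimal there. So (b) follows from (4.1).

By (4.3) the cell of $b_w$ lies in the set where $t_w>0$. Finally, let θ lie in the cells of both $f'$ and $g'$, and choose $w$ with $\varphi_w(\theta)=0$. Then $b_w(\theta)<f'(\theta)$, so $b_w$ was never adjoined. It follows that $f=g$ and $|\theta-\theta_f|\le4\eta$. This gives (c) and completes the proof.

LEMMA 4.2. *For a regular system $A$ and $\delta>0$ there is a regular system $B$ with these properties.*

*(a) Each member of $A$ is within δ of a member of $B$, and each member of $B$ is within δ of the convex hull of $A$. Consequently $|v_A-v_B|\le\delta$.*

*(b) The cells of $B$ have diameter less than δ, and adjacent members of $B$ are at distance less than δ.*

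PROOF: We apply Lemma 4.1 finitely many times, with tolerances whose sum is less than $\delta/4$. To each function we attach a probability vector in $R^A$ as a label. The members of $A$ receive the unit vectors, $h'$ inherits the label of $h$, and new functions receive the midpoint of the labels of $f$ and $g$. Every function is then within $\delta/4$ of the convex combination of $A$ described by its label. This gives (a).

Suppose that at some stage the labels of adjacent members are at Euclidean distance at most $l$. Call an adjacent pair *long* if this distance exceeds $0.9\,l$, and apply Lemma 4.1 to a long pair $f,g$. All new functions have the same label. If $h'$ is adjacent to one of them, its label is within $l$ of the labels of both $f$ and $g$. Its squared distance from their midpoint is then at most
$$l^2-(0.45\,l)^2<(0.9\,l)^2.$$
Thus no long pair is created, and at least one disappears. After finitely many steps $l$ may be replaced by $0.9\,l$. We repeat this until the combinations described by the labels of adjacent members are at distance less than $\delta/2$.

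Now apply Lemma 4.1 with $f=g$ to each of the members then present, in turn. This does not increase the greatest distance between labels of adjacent members. Each cell is made smaller than one of the tolerances, and afterwards its diameter grows by at most twice the sum of the later ones. Hence (b) holds.

THEOREM 4.1. *For every parameter space, $m(\Omega)\le\dim\Omega+2$.*

PROOF: Start from the regular system $A_0=\{0\}$ and $\delta_1=1$. Obtain $A_j$ from $A_{j-1}$ by Lemma 4.2 with $\delta=\delta_j$, and write $v_j$ for $v_{A_j}$. By (4.1) we may choose $\gamma_j>0$ so that, in $A_j$:

(i) at most $n+2$ members are $\gamma_j$-minimal at any μ;

(ii) members which are $\gamma_j$-minimal at the same point are at distance less than $\delta_j$;

(iii) points at which the same member is $\gamma_j$-minimal are at distance less than $\delta_j$.

Let $D_j$ be the diameter of $A_j$, and choose $\delta_{j+1}>0$ with
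$$\delta_{j+1}\le\delta_j/2,\qquad8\delta_{j+1}\le\gamma_j,\qquad4\delta_{j+1}D_j\le\gamma_j\delta_j.$$
The $v_j$ converge to a function $v$, and $|v-v_j|\le2\delta_{j+1}$.

For $a\in\Omega$ choose $f_j^a\in T_{A_j}(a)$. The function $f_{j+1}^a$ is within $\delta_{j+1}$ of a convex combination of $A_j$, whose value at $a$ is at most $v_j(a)+2\delta_{j+1}$. In this combination the members which are not $\gamma_j$-minimal at $a$ have total weight at most $2\delta_{j+1}/\gamma_j$. By (ii),
$$\|f_{j+1}^a-f_j^a\|\le\delta_{j+1}+\delta_j+2\delta_{j+1}D_j/\gamma_j\le2\delta_j.$$
So $f_j^a$ converges to a function $f^a$, with $\|f^a-f_j^a\|\le4\delta_j$. If $b$ is near enough to $a$, then $f_j^b$ is $\gamma_j$-minimal at $a$, and therefore $\|f^a-f^b\|\le9\delta_j$. Thus $f^a$ depends continuously on $a$.

By regularity, every member of $A_j$ occurs among the $f_j^a$. It follows that $\min_af^a(\mu)=v(\mu)$ for every μ. Also $f^a(a)=v(a)$. Hence
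$$W(\theta,a)=f^a(\theta)-v(\theta)$$
is continuous, nonnegative and zero on the diagonal, and $a\in\omega_\mu$ if and only if $f^a(\mu)=v(\mu)$.

Let $a\in\omega_\mu$. The function $f^a$ is within $2\delta_{j+1}$ of some convex combination $\sum\lambda_ff$ of $A_j$, and so
$$\sum\lambda_f\big\{[f(\mu)-v_j(\mu)]+[f(a)-v_j(a)]\big\}\le8\delta_{j+1}\le\gamma_j.$$
Both brackets are nonnegative. Some member of $A_j$ is therefore $\gamma_j$-minimal both at μ and at $a$.

Taking $\mu=[\theta]$ and using (iii), we find that $W(\theta,a)=0$ implies $|a-\theta|<\delta_j$ for all $j$. So $W$ satisfies Assumption 2. If some $\omega_\mu$ contained $n+3$ points, then by (iii) they would yield $n+3$ distinct members of $A_j$ for large $j$, contrary to (i). This completes the proof of Theorem 4.1.

## 5. Parameter spaces for which the bound is attained

For $n=0$ the bound is attained by a space of two points. For $n\ge1$ let $X_n$ be the inverse limit of the tori $R^n/3^jZ^n$. This is a compact connected group of dimension $n$. It is the product of $n$ triadic solenoids, and so it embeds in $R^{3n}$.

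THEOREM 5.1. $m(X_n)=n+2$.

PROOF: Let $\iota:R^n\to X_n$ be the natural homomorphism, and let $G$ be the kernel of the projection onto $R^n/Z^n$. Then $G$ is the group of $n$-tuples of 3-adic integers, and it contains $\iota(Z^n)$. The letters $N,Q,N'$ will denote powers of 3. The subgroups $NG$ shrink to zero as $N$ increases, and $G/QG=(Z/QZ)^n$. The map $(y,g)\mapsto\iota(y)+g$ is a homeomorphism of $(-\frac14,\frac14)^n\times G$ onto an open neighborhood $U$ of zero. Let $\pi:U\to G$ be the second coordinate.

Suppose that $m(W)\le n+1$. By Lemma 2.1 we can choose $N$ so that, for every θ, each distribution μ supported on $\theta+NG$ has $\omega_\mu\subset\theta+U$. Next choose
$$Q>n!\,N^n.\tag{5.1}$$
Finally choose $N'\ge Q$ so that each μ supported on $\theta+N'G$ has $\omega_\mu\subset\theta+\pi^{-1}(QG)$.

Let $\mu_N(x)$ be the uniform distribution on $\iota(x)+NG$. It is continuous in $x\in R^n$ and has periods $NZ^n$. For $0\le t\le1$ put
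$$\mu(x,t)=(1-t)\mu_N(x)+t\mu_{N'}(x).$$
Let $S(x,t)\subset(Z/QZ)^n$ be the set of residues of $\pi(a-\iota(x))$ for $a\in\omega_{\mu(x,t)}$. It is nonempty and has at most $n+1$ elements. By Lemma 2.1, $S(x',t')\subset S(x,t)$ for all $(x',t')$ near $(x,t)$. We also have $S(x,1)=\{0\}$ and
$$S(x+e,t)=S(x,t)\quad(e\in N'Z^n),\qquad S(x+e,0)=S(x,0)-e\quad(e\in NZ^n).\tag{5.2}$$

Triangulate $R^n\times[0,1]$ invariantly under $Z^n$, so finely that the union of the sets $S$ over any simplex has at most $n+1$ elements. This is possible because $(R^n/N'Z^n)\times[0,1]$ is compact. Choose at each vertex $w$ a label $\ell(w)\in S(w)$, in such a way that the labels obey the rules (5.2). The two rules are compatible, since $Q$ divides $N'$.

For an oriented $n$-simplex $\sigma=(w_0,\dots,w_n)$, let $D(\sigma)$ be the *integer* between $-Q/2$ and $Q/2$ which represents the residue
$$\det\big(\ell(w_1)-\ell(w_0),\dots,\ell(w_n)-\ell(w_0)\big).$$
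Since $Q$ is odd, $D$ is an alternating function of the labels. Every $(n+1)$-simplex has two vertices with the same label. On its boundary, $D$ vanishes on the faces containing both of them, and the other two faces cancel. Consequently the sum of $D$ over the positively oriented simplices of the torus $R^n/N'Z^n$ is the same at $t=0$ as at $t=1$, where it is zero.

At $t=0$ the function $D$ has periods $NZ^n$, by (5.2). The sum just considered is thus $(N'/N)^nJ$, where $J$ is the sum of $D$ over the smaller torus $R^n/NZ^n$. Hence $J=0$.

We now compute $J$ modulo $Q$. Lift the labels at $t=0$ to vectors in $Z^n$, keeping the rule $\ell(w+e)=\ell(w)-e$ for $e\in NZ^n$, and extend affinely over the simplices. This defines a map of $R^n/NZ^n$ to itself which is homotopic to $x\mapsto-x$. The integral of its Jacobian is therefore $(-1)^nN^n$. Each simplex contributes $1/n!$ times its determinant, so that
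$$J\equiv(-1)^nn!\,N^n\pmod Q.$$
By (5.1) this contradicts $J=0$. Thus $m(X_n)\ge n+2$, and Theorem 4.1 gives equality.

## 6. Randomized estimates and estimates which minimize the maximum risk

The multiplicity limits the amount of randomization which can be of use in any experiment.

THEOREM 6.1. *If $m(W)\le m$, every randomized estimate can be replaced, without increase of risk at any θ, by one which uses at most $m$ values at each sample point.*

PROOF: For a distribution ν of estimates write $W(\theta,\nu)=\int W(\theta,a)\,d\nu(a)$. A zero sum game with a continuous payoff on compact metric spaces has optimal mixed strategies [7]. Let μ and ν′ be such strategies for the payoff $W(\theta,a)-W(\theta,\nu)$, the player who chooses $a$ being the minimizer. He could play ν, so the value is at most zero, and
$$W(\theta,\nu')\le W(\theta,\nu)\quad\text{for all }\theta.\tag{6.1}$$
Being a best reply to μ, the distribution ν′ is supported on $\omega_\mu$.

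The pairs $(\nu,\nu')$ which satisfy (6.1), and in which ν′ has at most $m$ support points, form a compact set. Hence ν′ may be chosen as a Borel function of ν. Applying this function at each sample point gives the required estimate.

Thus, for the weight functions of Section 3, one toss of a biased coin is all that is ever needed. In contrast, Wald's Theorems 5.4 and 5.5, on uniqueness and admissibility, cannot be recovered by any choice of the weight function.

THEOREM 6.2. *Let Ω be a connected polyhedron which is not contractible, and let $W$ be any weight function. There is an experiment with finitely many outcomes, whose probabilities are positive and continuous in θ, in which some estimate minimizes the maximum risk and is not admissible.*

PROOF: We may take Ω to be rectilinear. Choose $\rho>0$ so that the closed $2\rho$-neighborhood of Ω has a retraction $R$ onto Ω. Choose $r>0$ so that $W(\theta,a)>4r$ whenever $|\theta-a|\ge\rho/2$.

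Let $S=\{\theta_1,\dots,\theta_N\}\subset\Omega$, and let Δ be the set of distributions whose support is exactly $S$. Take $S$ so dense that $\min_jW(\theta,\theta_j)<r$ for all θ, and that there is a continuous map $\psi:\Omega\to\Delta$ with $\omega_{\psi(\theta)}$ within ρ of θ. Such a map is supplied by Lemma 2.1 and a partition of unity.

Some $\mu\in\Delta$ has Bayes estimates $a,b$ with $|a-b|\ge\rho$. Otherwise Lemma 2.1 and a partition of unity on Δ would give a continuous map $\beta:\Delta\to R^k$ with $\beta(\mu)$ within ρ of every point of $\omega_\mu$. The map $R\beta\psi$ would be homotopic to a constant, since Δ is convex. It would also be homotopic to the identity, since $|\beta\psi(\theta)-\theta|\le2\rho$. This is impossible.

Fix such $\mu,a,b$. Let $\kappa(\theta)$ be a positive multiple of $\operatorname{dist}(\theta,S)\,[W(\theta,a)-W(\theta,b)]$ with $|\kappa|\le\frac12$, and put
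$$t(\theta)=\tfrac12(1+\kappa(\theta))W(\theta,a)+\tfrac12(1-\kappa(\theta))W(\theta,b).$$
By the choice of $r$ we have $t>r$ everywhere.

Let $\pi_j=(1-\xi)[\theta_j]+\xi\mu$, and choose $a_j\in\omega_{\pi_j}$. Write $\mu_i$ and $\pi_{ji}$ for the masses at $\theta_i$, and consider the equations
$$\sum_jy_j\pi_{ji}\,[r-W(\theta_i,a_j)]=\mu_i\,[t(\theta_i)-r]\qquad(i=1,\dots,N).\tag{6.2}$$
As $\xi\to0$ we have $a_j\to\theta_j$, and the matrix tends to $r$ times the identity. Fix $\xi>0$ so small that (6.2) has a positive solution and that $\min_jW(\theta,a_j)<r$ for all θ.

Put $Y_i=\sum_jy_j\pi_{ji}$ and $\lambda_j(\theta_i)=y_j\pi_{ji}/Y_i$. By (6.2), the function
$$s(\theta)=\sum_j\lambda_j(\theta)W(\theta,a_j)$$
is less than $r$ on $S$. The condition $s<r$ is convex in λ and can be met by a positive probability vector near every point. So a partition of unity extends λ to a continuous positive probability vector on Ω with $s<r$ everywhere. Put $c=(r-s)/(t-s)$. Then $0<c<1$, and (6.2) gives $c(\theta_i)=\mu_i/(\mu_i+Y_i)$.

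Let the outcomes $+,-,1,\dots,N$ have the probabilities
$$\tfrac12c(1+\kappa),\quad\tfrac12c(1-\kappa),\quad(1-c)\lambda_1,\ \dots,\ (1-c)\lambda_N.$$
The estimate with the respective values $a,b,a_1,\dots,a_N$ has the constant risk $ct+(1-c)s=r$. Under the a priori distribution with masses proportional to $\mu_i+Y_i$, the a posteriori distributions are $\mu,\mu,\pi_1,\dots,\pi_N$. The estimate thus minimizes an average risk, and since its risk is constant it minimizes the maximum risk.

Interchanging $a$ and $b$ lowers the risk by
$$c(\theta)\,\kappa(\theta)\,[W(\theta,a)-W(\theta,b)].$$
This is nonnegative everywhere, and positive at the points near $a$ which are not in $S$. Hence the estimate is not admissible, and the proof is complete.

If the outcomes are replaced by fixed continuous densities with disjoint supports, this experiment satisfies Assumption 3 of [13].

## 7. Relationship to the theory of Fréchet means

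When $W=d^2$, the points of $\omega_\mu$ are called Fréchet means. Much of the work on them concerns whether the mean is unique. It is unique in complete CAT(0) spaces [12], for sufficiently concentrated distributions on a Riemannian manifold [1], and for almost every sample [2]. Topological obstructions to continuous means go back at least to [6]. Recently Huckemann and Lytchak [9] have shown that distributions with several means are dense when the space is a noncontractible complete finite dimensional Alexandrov space with curvature bounded below. The effect of such distributions on estimation is studied in [10].

These negative results concern a given metric and produce at least two means. Theorem 3.1 shows that the topology of a polyhedron forces nothing more: for a suitable metric no distribution has a third mean. Our metric is in general not a length metric. The nearest earlier upper bounds known to us come from general position. A point of $R^k$ has at most $k+1$ nearest points on a generic closed hypersurface (see [14]), and this bounds the multiplicity of the squared error. Theorems 3.1 and 3.2 remove the dependence on the dimension, and Theorem 5.1 shows that it cannot be removed for all the spaces admitted by Wald.

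Several of our devices are borrowed. The point $o$ of Section 3 plays the part of the reject option in classification [5], with the difference that here the option must itself be a parameter point, joined continuously to the others. Spaces of orthants are familiar in statistics from [3]. The counting in Section 5 is of the kind used in Sperner's lemma. Theorem 6.1 is modeled on the observation of Hodges and Lehmann [8] that randomization is useless when the loss is convex.
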